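\documentclass[12pt]{article}

\usepackage{latexsym,amsmath,amssymb,amsfonts}

\def\QED{\hfill $\Box$\par\vskip 5pt}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\begin{center}
{\Large \bf Overshoot of the Primal-Dual Method with Changing}

\vspace{5pt}

{\Large \bf Constraints and the Number of Spanning Trees}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{20pt}
\hrule
\vspace{10pt}

{\bf Abstract:} Konnov's primal-dual method erases the multiplier of a
constraint when this constraint is switched off. We study the method without
assuming a common saddle point. If the Slater condition holds and the solution
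sets are bounded, we obtain an explicit bound on the iterates for any order of
switching, and we show that they converge exactly when the recurring problems
share a saddle point. For a network of $m$ agents the bound is
$O(m^{2}\sqrt{T})$, where $T$ is the largest number of spanning trees of an
active graph. The exponent $1/2$ is sharp. In particular, arbitrarily slow
switching among connected graphs of maximal degree three can produce an error
exponential in $m$, even in the computation of an average.

{\bf Key words:} Convex optimization, changing constraints, primal-dual method,
boundedness, multi-agent optimization, spanning trees.

\vspace{10pt}
\hrule
\vspace{10pt}

{\em MS Classification:} 65K05, 90C25, 90C35, 68W15, 93A14

\section{Introduction}\label{sc:1}

Many convex optimization problems contain more constraints than a computational
process can use at one time. A typical case is a decentralized system, where
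each link supplies an equation between the variables of two agents and the links
come and go. Konnov \cite{Kon22} proposed a primal-dual method for such
problems. It applies one step of a predictor-corrector proximal scheme, due to
Antipin and to Chen and Teboulle \cite{CT94}, to the active constraints and sets
all the other multipliers to zero. Thus nothing is stored for an absent
constraint. The analysis in \cite{Kon22} assumes that the problems met in the
process have a common saddle point. This holds, for instance, if some permanently
active links form a connected graph. It can fail when each graph is connected
but no link is permanent, since the problems then have the same solutions but
different multipliers.

In this paper we ask how far the erasure of multipliers can drive the method
from the solution when there is no common saddle point. One might expect a small
effect. Erasure does not increase the norm of the dual vector, and between two
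switches the distance to each current saddle point does not increase either.

We first examine the linear dependences among the constraints. They yield a
Lyapunov function, which bounds the iterates for any order of switching. The
bound enables us to show that a common saddle point is also necessary for
convergence. For multi-agent problems the bound is, up to a polynomial factor,
the square root of the number of spanning trees. We then show that the square
root cannot be replaced with any smaller power. On networks of bounded degree
the worst error is therefore finite but exponential in the number of agents, and
slow switching does not prevent it. The construction applies to every smooth
unconstrained problem with a bounded solution set whose agents have no common
minimizer.

\section{The problem with changing constraints and its dual null spaces}\label{sc:2}

We consider the problem
\begin{equation}\label{eq:prob}
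\min_{x\in D} f(x), \qquad D=\{x\in X \mid A_{i}x=b_{i},\ i\in L\},
\end{equation}
where $X\subseteq\R^{mn}$, $L=\{1,\dots,l\}$, and each $A_{i}$ is an $n\times mn$
matrix. For $I\subseteq L$, the matrix $A_{I}$ and the vector $b_{I}$ collect the
blocks with $i\in I$, and $D^{*}_{I}$ is the solution set when only these
equations are imposed. We omit the subscript if $I=L$. As in \cite{Kon22}, the
set $I$ is called basic if $A_{I}x=b_{I}$ implies $Ax=b$. Let $\cI$ be the
family of index sets that may become active. Our assumptions are the following.
\begin{enumerate}
\item[{\bf (A1)}] The set $X$ is closed and convex, and $f:\R^{mn}\to\R$ is convex.
\item[{\bf (A2)}] There is a point $\bar x\in{\rm int}\,X$ with $A\bar x=b$.
\item[{\bf (A3)}] The set $D^{*}_{I}$ is nonempty and bounded for each $I\in\cI$.
\end{enumerate}
If all the sets in $\cI$ are basic, (A3) only says that $D^{*}$ is nonempty and
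bounded.

Let $Y_{I}=\{y=(y_{i})_{i\in L}\in\R^{ln} \mid y_{i}=0 \mbox{ for } i\notin I\}$,
and let $\pi_{I}$ be the orthogonal projector onto $Y_{I}$. Let $\varphi$ be equal
to $f$ on $X$ and to $+\infty$ elsewhere. The saddle points of
$f(x)+\langle y,Ax-b\rangle$ on $X\times Y_{I}$ form the set
$$
W^{*}_{I}=\{(x,y)\in X\times Y_{I} \mid A_{I}x=b_{I},\
-A^{\top}y\in\partial\varphi(x)\}.
$$
The linear dependences among the constraints from $I$ form the subspace
$$
Z_{I}=\{y\in Y_{I} \mid A^{\top}y=0\}.
$$
We denote the orthogonal projector onto $Z_{I}$ by $P_{I}$ and set
$d_{I}(y)=\|y-P_{I}y\|$. We will need to know how fast $d_{I}$ can grow when
constraints are deleted.

\begin{definition}\label{def:weight}
A function $\theta$ of subsets of $L$ is a weight if, for all
$I\subseteq J\subseteq L$, we have $1\le\theta(I)\le\theta(J)$ and
\begin{equation}\label{eq:weight}
\theta(I)\,d_{I}(y)^{2}\le\theta(J)\,d_{J}(y)^{2}
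\quad\mbox{whenever } y_{i}=0 \mbox{ for all } i\in J\setminus I.
\end{equation}
\end{definition}

Let $\cB(J)$ be the family of maximal linearly independent sets of scalar rows
of $A_{J}$, equal rows in different positions being counted as different. Let
$\Gamma(B)$ be the Gram determinant of such a set, with $\Gamma(\varnothing)=1$.

\begin{proposition}\label{pro:weight}
The function
$$
\theta(J)=\sum_{B\in\cB(J)}\Gamma(B)\Big/\min_{B\in\cB(J)}\Gamma(B)
$$
is a weight.
\end{proposition}
{\bf Proof.} We can regard each scalar row $h_{j}^{\top}$ as a separate
constraint and delete the rows one by one. So let $I=J\setminus\{i\}$.

Suppose first that $h_{i}$ is not in the span of the rows from $I$. Then
$Z_{I}=Z_{J}$. The map $B\mapsto B\cup\{i\}$ is a bijection of $\cB(I)$ onto
$\cB(J)$, and it multiplies each $\Gamma(B)$ by the squared distance from $h_{i}$
to this span. Hence $\theta(I)=\theta(J)$.

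Otherwise $\cB(I)\subseteq\cB(J)$. Write the rows in an orthonormal basis of
their span and set $M=\sum_{j\in J}h_{j}h_{j}^{\top}$. Let $e_{i}$ be the $i$-th
coordinate vector, $u=P_{J}e_{i}$, and $\zeta=\|u\|^{2}$. The Cauchy--Binet
formula gives
$$
\zeta=1-h_{i}^{\top}M^{-1}h_{i}=\frac{\det(M-h_{i}h_{i}^{\top})}{\det M}
=\frac{\sum_{B\in\cB(I)}\Gamma(B)}{\sum_{B\in\cB(J)}\Gamma(B)}\in(0,1],
$$
where $\zeta=1$ if all the rows vanish. The minimum of $\Gamma$ over $\cB(I)$ is
not less than that over $\cB(J)$, so $\theta(I)\le\zeta\theta(J)$.

Next, $Z_{I}$ is the orthogonal complement of $u$ in $Z_{J}$, hence
$d_{I}(y)^{2}=d_{J}(y)^{2}+\langle y,u\rangle^{2}/\zeta$. The vector $u-e_{i}$ is
orthogonal to $Z_{J}$ and has squared norm $1-\zeta$. If $y_{i}=0$, then
$$
\langle y,u\rangle^{2}=\langle y-P_{J}y,\,u-e_{i}\rangle^{2}\le(1-\zeta)\,d_{J}(y)^{2}.
$$
Therefore $d_{I}(y)^{2}\le d_{J}(y)^{2}/\zeta$, which gives (\ref{eq:weight}). \QED

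\section{Primal-dual method without a common saddle point}\label{sc:3}

The method of \cite{Kon22} generates points $w^{k}=(x^{k},y^{k})$ as follows.

\medskip
\noindent{\bf Method (PDM).} Take $w^{0}\in X\times\R^{ln}$. For $k=1,2,\ldots$,
given a set $I_{k}\in\cI$ and a stepsize $\lambda_{k}$, compute
\begin{align*}
p^{k}&=\pi_{I_{k}}[y^{k-1}+\lambda_{k}(Ax^{k-1}-b)],\\
x^{k}&={\rm argmin}\{f(x)+\langle p^{k},Ax\rangle
        +\|x-x^{k-1}\|^{2}/(2\lambda_{k}) \mid x\in X\},\\
y^{k}&=\pi_{I_{k}}[y^{k-1}+\lambda_{k}(Ax^{k}-b)].
\end{align*}

Throughout the paper, $\tau\in(0,1)$ is fixed and the stepsizes obey the rule
from \cite{Kon22}:
\begin{equation}\label{eq:step}
\lambda_{k}\ge\tau, \qquad 2\lambda_{k}^{2}\|A_{I_{k}}\|^{2}\le 1-\tau.
\end{equation}
We set
$$
g^{k}=(x^{k-1}-x^{k})/\lambda_{k}-A^{\top}p^{k}, \qquad
\delta_{k}=\|w^{k}-(x^{k-1},\pi_{I_{k}}y^{k-1})\|.
$$
Then $g^{k}\in\partial\varphi(x^{k})$ and
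$\delta_{k}^{2}=\|x^{k}-x^{k-1}\|^{2}+\lambda_{k}^{2}\|A_{I_{k}}x^{k}-b_{I_{k}}\|^{2}$.
Part (i) of the next lemma is a version of the standard estimate for this
scheme; cf.\ \cite{CT94,Kon22}.

\begin{lemma}\label{lm:step}
Let (A1)--(A2) hold and let $I=I_{k}$.
\begin{description}
\item{(i)} If $w=(x,y)$ satisfies $A_{I}x=b_{I}$ and $y\in Y_{I}$, then
\begin{equation}\label{eq:basic}
\|w^{k}-w\|^{2}\le\|w^{k-1}-w\|^{2}-\delta_{k}^{2}/4
-2\lambda_{k}\langle g^{k}+A^{\top}y,\,x^{k}-x\rangle.
\end{equation}
In particular,
\begin{equation}\label{eq:fejer}
\|w^{k}-w\|^{2}\le\|w^{k-1}-w\|^{2}-\delta_{k}^{2}/4 \quad \forall w\in W^{*}_{I}.
\end{equation}
\item{(ii)} $\|g^{k}+A^{\top}y^{k}\|\le2\delta_{k}/\lambda_{k}$ and
$\|A_{I}x^{k}-b_{I}\|\le\delta_{k}/\lambda_{k}$.
\item{(iii)} $P_{H}y^{k}=P_{H}y^{k-1}$ for each $H\subseteq I$.
\end{description}
\end{lemma}
{\bf Proof.} Set $z=\pi_{I}y^{k-1}$. Since $y^{k}-z=\lambda_{k}\pi_{I}A(x^{k}-x)$,
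we have the identities
\begin{align*}
\|x^{k}-x\|^{2}={}&\|x^{k-1}-x\|^{2}-\|x^{k}-x^{k-1}\|^{2}\\
&-2\lambda_{k}\langle g^{k}+A^{\top}y,x^{k}-x\rangle-2\langle p^{k}-y,y^{k}-z\rangle,\\
\|y^{k}-y\|^{2}={}&\|z-y\|^{2}+\|y^{k}-p^{k}\|^{2}-\|p^{k}-z\|^{2}
+2\langle p^{k}-y,y^{k}-z\rangle.
\end{align*}
Here $\|z-y\|\le\|y^{k-1}-y\|$, and (\ref{eq:step}) gives
$\|y^{k}-p^{k}\|^{2}\le\|x^{k}-x^{k-1}\|^{2}/2$. It follows that
$\|y^{k}-z\|^{2}\le\|x^{k}-x^{k-1}\|^{2}+2\|p^{k}-z\|^{2}$, hence
$$
\|x^{k}-x^{k-1}\|^{2}-\|y^{k}-p^{k}\|^{2}+\|p^{k}-z\|^{2}
\ge\|x^{k}-x^{k-1}\|^{2}/2+\|p^{k}-z\|^{2}\ge\delta_{k}^{2}/4.
$$
Adding the identities now gives (\ref{eq:basic}), and the monotonicity of
$\partial\varphi$ gives (\ref{eq:fejer}). Part (ii) follows from (\ref{eq:step})
and the equality
$$
g^{k}+A^{\top}y^{k}=(x^{k-1}-x^{k})/\lambda_{k}
+\lambda_{k}A_{I}^{\top}A_{I}(x^{k}-x^{k-1}).
$$
Finally, for $u\in Z_{H}$ we have
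$\langle u,y^{k}\rangle=\langle u,y^{k-1}+\lambda_{k}A(x^{k}-\bar x)\rangle
=\langle u,y^{k-1}\rangle$, which is (iii). \QED

We measure the size of $w=(x,y)$ by
$$
\cE(w)=\|x-\bar x\|^{2}+\|y\|^{2}.
$$
Under (A1)--(A3) there are a number $\bar f$ and positive numbers
$R,\alpha,\beta,\sigma$ such that, for all $I\in\cI$,
\begin{align}
&x\in X \ \mbox{ and } \ f(x)\le\bar f \quad\mbox{if } \|x-\bar x\|\le R, \label{eq:c1}\\
&f(x)+(\tau/16)\|A_{I}x-b_{I}\|^{2}\ge\bar f+\alpha\|x-\bar x\|-\beta
 \quad\forall x\in X, \label{eq:c2}\\
&\sigma\,d_{I}(y)\le\|A^{\top}y\| \quad\forall y\in Y_{I}. \label{eq:c3}
\end{align}
Only (\ref{eq:c2}) needs an explanation. Take $x^{*}\in D^{*}_{I}$ and consider
the set of $x\in X$ where the left-hand side does not exceed $f(x^{*})$. If this
set were unbounded, it would contain a ray from $x^{*}$. Since $f$ has an affine
minorant, $A_{I}x=b_{I}$ on this ray, so the ray would lie in $D^{*}_{I}$,
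contrary to (A3). A closed proper convex function with a nonempty bounded level
set grows at least linearly (see \cite[Chapter 3]{RW98}), and $\cI$ is finite.
This gives (\ref{eq:c2}). We now set
\begin{equation}\label{eq:rho}
\rho=\frac{\beta}{\alpha}+\frac{1}{\sigma}
\left(\frac{\beta}{R}+8\sqrt{\frac{\beta}{\tau}}\right).
\end{equation}

\begin{lemma}\label{lm:radius}
Let (A1)--(A3) hold. Then $\cE(w^{k})\le\cE(w^{k-1})+2\lambda_{k}\beta$. If
$\cE(w^{k})>\cE(w^{k-1})$, then
$$
\|x^{k}-\bar x\|^{2}+d_{I_{k}}(y^{k})^{2}\le\rho^{2}.
$$
\end{lemma}
{\bf Proof.} The subgradient inequality on the ball in (\ref{eq:c1}) gives
$$
\langle g^{k},x^{k}-\bar x\rangle\ge f(x^{k})-\bar f+R\|g^{k}\|.
$$
Also, $\delta_{k}^{2}/(16\lambda_{k})\ge(\tau/16)\|A_{I_{k}}x^{k}-b_{I_{k}}\|^{2}$.
Using (\ref{eq:basic}) with $w=(\bar x,0)$ and then (\ref{eq:c2}), we obtain
$$
\cE(w^{k})-\cE(w^{k-1})\le2\lambda_{k}
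\left\{\beta-\alpha\|x^{k}-\bar x\|-R\|g^{k}\|-\delta_{k}^{2}/(16\lambda_{k})\right\}.
$$
This proves the first assertion. If the left-hand side is positive, then
$\|x^{k}-\bar x\|\le\beta/\alpha$, $\|g^{k}\|\le\beta/R$, and
$\delta_{k}/\lambda_{k}\le4\sqrt{\beta/\tau}$. By Lemma \ref{lm:step} (ii),
$\|A^{\top}y^{k}\|\le\beta/R+8\sqrt{\beta/\tau}$. It remains to apply
(\ref{eq:c3}). \QED

Thus $\cE$ can grow only when $y^{k}$ is close to $Z_{I_{k}}$, whereas the
component of $y^{k}$ in this subspace does not change at the $k$-th iteration.
The subspace varies with $k$, and a weight allows us to compare its different
positions.

\begin{theorem}\label{thm:bound}
Let (A1)--(A3) hold, let $\theta$ be a weight, and let
$\Theta=\max_{I\in\cI}\theta(I)$. Then, for any sequence $\{I_{k}\}$ in $\cI$,
$$
\cE(w^{k})\le\cE(w^{0})+\Theta\rho^{2}, \qquad k=1,2,\ldots
$$
\end{theorem}
{\bf Proof.} For every $J\subseteq L$, set
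\begin{equation}\label{eq:VJ}
V_{J}(y)=\|P_{J}y\|^{2}+\frac{\Theta\rho^{2}}{\theta(J)}
=\|y\|^{2}+\frac{\Theta\rho^{2}-\theta(J)d_{J}(y)^{2}}{\theta(J)},
\end{equation}
and define
$$
V(w)=\max\Big\{\cE(w),\ \max_{J\subseteq L}V_{J}(y)\Big\}.
$$
Since $\cE\le V\le\cE+\Theta\rho^{2}$, it suffices to prove that
$V(w^{k})\le V(w^{k-1})$. Let $I=I_{k}$.

Suppose that $\cE(w^{k})>V_{J}(y^{k})$ for all $J$. Taking $J=I$ gives
$$
\|x^{k}-\bar x\|^{2}+d_{I}(y^{k})^{2}>\Theta\rho^{2}/\theta(I)\ge\rho^{2}.
$$
By Lemma \ref{lm:radius}, $V(w^{k})=\cE(w^{k})\le\cE(w^{k-1})\le V(w^{k-1})$.

Otherwise $V(w^{k})=V_{J}(y^{k})$ for some $J$. Then
$V_{J}(y^{k})\ge\|y^{k}\|^{2}$, so the last numerator in (\ref{eq:VJ}) is
nonnegative at $y=y^{k}$. Replace $J$ with $H=J\cap I$. Since $y^{k}$ vanishes on
$J\setminus H$, this numerator does not decrease, by (\ref{eq:weight}), and the
denominator does not increase. Together with Lemma \ref{lm:step} (iii) this gives
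$$
V(w^{k})=V_{J}(y^{k})\le V_{H}(y^{k})=V_{H}(y^{k-1})\le V(w^{k-1}).
$$
\QED

The boundedness requirement in (A3) cannot be omitted. Let $X=\R^{2}$ and
$f(x)=\|x\|-x_{1}-x_{2}$, and let two copies of the constraint $x_{2}=0$ be active
in turn. Both index sets are basic, both problems have saddle points, and $D^{*}$
is a ray. For $y^{0}=0$ and $\lambda_{k}=\tau=1/2$, the primal part of (PDM) is
the proximal gradient method with stepsize $1/2$ for the function
$f(x)+x_{2}^{2}/4$. Every limit point of this method is a minimizer, but the
infimum $-1$ is not attained. Hence $\|x^{k}\|\to\infty$.

Theorem \ref{thm:bound} enables us to describe exactly when the method
converges. Let $\cI_{\infty}$ be the family of sets that occur in $\{I_{k}\}$
infinitely often.

\begin{theorem}\label{thm:conv}
Let (A1)--(A3) hold. The following properties are equivalent:
\begin{description}
\item{(i)} the sets $W^{*}_{I}$, $I\in\cI_{\infty}$, have a common point;
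\item{(ii)} $\delta_{k}\to0$;
\item{(iii)} the sequence $\{w^{k}\}$ converges.
\end{description}
The limit is then a common point of these sets. If all $I_{k}$ are basic, these
properties are also equivalent to the convergence of $\{x^{k}\}$ to a point of
$D^{*}$.
\end{theorem}
{\bf Proof.} Property (i) implies (ii) by (\ref{eq:fejer}). Property (iii) implies
(ii) since $\delta_{k}\le\|w^{k}-w^{k-1}\|$.

Let (ii) hold. By Theorem \ref{thm:bound}, the limit points of $\{w^{k}\}$ form a
nonempty compact set. Choose a point $\hat w=(\hat x,\hat y)$ of this set with
the least $\|\hat y\|$. We claim that there are $\varepsilon>0$ and $k_{0}$ such
that
\begin{equation}\label{eq:claim}
k>k_{0},\ \ \|w^{k-1}-\hat w\|<\varepsilon
\quad\Longrightarrow\quad \hat w\in W^{*}_{I_{k}}.
\end{equation}
Otherwise, along some subsequence, $w^{k-1}\to\hat w$ and $I_{k}=I$ with
$\hat w\notin W^{*}_{I}$. By (ii), $w^{k}\to(\hat x,\pi_{I}\hat y)$ along this
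subsequence, and the choice of $\hat w$ forces $\pi_{I}\hat y=\hat y$. Lemma
\ref{lm:step} (ii) now gives $A_{I}\hat x=b_{I}$ and $g^{k}\to-A^{\top}\hat y$.
The graph of $\partial\varphi$ is closed, so $\hat w\in W^{*}_{I}$, a
contradiction.

Some $k$ satisfies the premise of (\ref{eq:claim}). By (\ref{eq:fejer}) and
induction, all the later ones do too, and $\|w^{k}-\hat w\|$ does not increase
from then on. Hence $w^{k}\to\hat w$ and $\hat w\in W^{*}_{I}$ for all
$I\in\cI_{\infty}$. This proves (i) and (iii).

If the sets $I_{k}$ are basic, then $\hat x\in D^{*}$. Conversely, if
$x^{k}\to x^{*}\in D^{*}$, then (\ref{eq:step}) gives
$\delta_{k}^{2}\le\|x^{k}-x^{k-1}\|^{2}+\|x^{k}-x^{*}\|^{2}\to0$. \QED

\section{Upper bound for multi-agent optimization problems}\label{sc:4}

Suppose now that $m$ agents have to minimize $\sum_{j=1}^{m}f_{j}(v)$ over
$\bigcap_{j=1}^{m}X_{j}\subseteq\R^{n}$, where the convex function
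$f_{j}:\R^{n}\to\R$ and the closed convex set $X_{j}$ belong to agent $j$.
Following \cite{Kon22}, we assign one oriented arc $i=(s,t)\in L$ to each pair of
agents and write the problem in the form (\ref{eq:prob}) with
$$
f(x)=\sum_{j=1}^{m}f_{j}(x_{j}), \quad X=X_{1}\times\dots\times X_{m},
\quad A_{i}x=x_{s}-x_{t}, \quad b=0.
$$
We identify $I\subseteq L$ with the corresponding undirected graph on all the $m$
vertices. It is basic exactly when it is connected. A dual vector $y$ is a flow
with values in $\R^{n}$, the block $(A^{\top}y)_{j}$ is its net outflow from
vertex $j$, and $Z_{I}$ is the space of circulations in $I$.

Let $T(I)$ be the number of maximal spanning forests of $I$. For a connected
graph this is the number of spanning trees.

\begin{lemma}\label{lm:tree}
The function $T$ is a weight, and (\ref{eq:c3}) holds with $\sigma=1/m$.
\end{lemma}
{\bf Proof.} Let $n=1$. Then $\cB(J)$ consists of the maximal spanning forests of
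$J$. All the maximal minors of the incidence matrix of a tree are $\pm1$, so its
Gram determinant equals the number of its vertices. Hence $\Gamma(B)$ is the
product of the sizes of the components of $J$ for each $B\in\cB(J)$, and the
weight in Proposition \ref{pro:weight} equals $T$. For $n>1$ we add the
inequalities (\ref{eq:weight}) over the $n$ coordinates.

Given $y\in Y_{I}$, take the flow $y'$ on a maximal spanning forest of $I$ such
that $A^{\top}y'=A^{\top}y$. It has fewer than $m$ nonzero blocks. Up to sign,
each of them is a sum of distinct blocks of $A^{\top}y$, so its norm is at most
$\sqrt{m}\,\|A^{\top}y\|$. Since $y-y'\in Z_{I}$, we obtain
$d_{I}(y)\le\|y'\|\le m\|A^{\top}y\|$. \QED

Thus Theorem \ref{thm:bound} holds with $\theta=T$. To make the dependence of
$\rho$ on $m$ explicit, we use an assumption on the separate agents.
\begin{enumerate}
\item[{\bf (B1)}] There are $\bar v\in\R^{n}$ and $R,\alpha,\gamma>0$ such that,
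for each $j$, the ball $\|v-\bar v\|\le R$ lies in $X_{j}$, $f_{j}\le\gamma$ on
this ball, and $f_{j}(v)\ge\alpha\|v-\bar v\|-\gamma$ on $X_{j}$.
\end{enumerate}
Such constants exist whenever the sets $X_{j}$ have a common interior point and
each $f_{j}$ has a nonempty bounded set of minimizers on $X_{j}$.

\begin{theorem}\label{thm:upper}
Let (B1) hold, let $\bar x=(\bar v,\dots,\bar v)$, and let $T(I_{k})\le T$ for
all $k$. Then
$$
\|x^{k}-\bar x\|^{2}+\|y^{k}\|^{2}\le\|x^{0}-\bar x\|^{2}+\|y^{0}\|^{2}
+C_{0}^{2}\,m^{4}\,T
$$
for all $k$, where $C_{0}=2\gamma/\alpha+2\gamma/R+12\sqrt{\gamma/\tau}$.
\end{theorem}
{\bf Proof.} Assumption (B1) implies (A1)--(A3) for any family of graphs.
Relations (\ref{eq:c1})--(\ref{eq:c3}) hold with $\bar f=m\gamma$,
$\beta=2m\gamma$, and $\sigma=1/m$. Hence $\rho\le C_{0}m^{2}$ by (\ref{eq:rho}).
Apply Theorem \ref{thm:bound} and Lemma \ref{lm:tree}. \QED

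The bound is polynomial in $m$ if each active graph has a bounded number of
independent cycles. This includes all connected graphs of maximal degree two. If
the degrees do not exceed $\Delta$, then $T(I)\le\Delta^{m}$, since a rooted
forest is determined by the parents of its vertices.

\section{Lower bound for slowly changing networks}\label{sc:5}

We now show that the dependence on $T$ is a property of the method itself. In
this section all the active graphs are connected, and we assume the following.
\begin{enumerate}
\item[{\bf (B2)}] For each $j$, $X_{j}=\R^{n}$ and the convex function $f_{j}$ has
a Lipschitz continuous gradient with constant $\Lambda$. The set $D^{*}$ is
nonempty and bounded.
\end{enumerate}
Then (A1)--(A3) hold for the family of all connected graphs. Take
$x^{*}\in D^{*}$ and set $a=\nabla f(x^{*})$. Since $\sum_{j}a_{j}=0$, the affine
set
$$
Y^{*}_{I}=\{y\in Y_{I} \mid A^{\top}y=-a\}
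$$
is nonempty for each connected $I$. A set of saddle points is a Cartesian
product, so $W^{*}_{I}=D^{*}\times Y^{*}_{I}$ and $a$ does not depend on $x^{*}$.

\begin{corollary}\label{cor:conv}
Let (B2) hold, and let $H$ be the graph of links that are active for all large
$k$. Then $\{x^{k}\}$ converges to a solution if and only if the sum of the
vectors $a_{j}$ over each component of $H$ is zero.
\end{corollary}
{\bf Proof.} The intersection of the sets $Y^{*}_{I}$, $I\in\cI_{\infty}$, is
$\{y\in Y_{H} \mid A^{\top}y=-a\}$. It is nonempty exactly under the stated
condition. Apply Theorem \ref{thm:conv}. \QED

Set $a_{*}=\max_{j}\|a_{j}\|$. If $a_{*}=0$, the agents have a common minimizer,
and the distance from $w^{k}$ to $(x^{*},0)$ does not increase. We turn to the
remaining case $a_{*}>0$. Let $\eta_{I}$ be the element of $Y^{*}_{I}$ orthogonal
to $Z_{I}$. The projection onto $Y^{*}_{I}$ is
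$$
\Pi_{I}y=P_{I}y+\eta_{I}.
$$
It describes the result of a long stay at the graph $I$.

\begin{lemma}\label{lm:long}
Let (B2) hold. For each bounded set $\Omega$ and each $\varepsilon>0$ there is $K$
with the following property. If $w^{k'}\in\Omega$, $k''\ge k'+K$, and $I_{k}$ is
the same connected graph $I$ for $k'<k\le k''$, then
$$
{\rm dist}(x^{k''},D^{*})\le\varepsilon, \qquad
\|y^{k''}-\Pi_{I}y^{k'}\|\le\varepsilon.
$$
\end{lemma}
{\bf Proof.} There are finitely many graphs, so we can fix $I$. By
(\ref{eq:fejer}), the points $w^{k}$, $k'<k\le k''$, lie in a compact subset of
$\R^{mn}\times Y_{I}$, and the sum of $\delta_{k}^{2}$ over these $k$ is at most
some $C$. This subset and $C$ depend only on $\Omega$. By Lemma \ref{lm:step}
(ii), one of these points satisfies
$$
\|\nabla f(x^{k})+A^{\top}y^{k}\|+\|A_{I}x^{k}\|\le(3/\tau)\sqrt{C/K}.
$$
The left-hand side is a continuous function of $w^{k}$, and on
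$\R^{mn}\times Y_{I}$ it vanishes only on $W^{*}_{I}$. Hence
${\rm dist}(w^{k},W^{*}_{I})\le\varepsilon$ if $K$ is large enough. By
(\ref{eq:fejer}), the same is true for $w^{k''}$. Finally,
$\Pi_{I}y^{k''}=\Pi_{I}y^{k'}$ by Lemma \ref{lm:step} (iii). \QED

We next construct a product of these projections that yields a large flow. A long
cycle carrying a circulation is cut into segments, and the segments are inserted
in parallel into another long cycle. Their flows add up, so repeating this
operation makes the circulation in the second cycle larger than that in the
first. Fix integers $q$, $N$, $r$ such that
\begin{equation}\label{eq:par}
q\ge8 \mbox{ is a power of two}, \quad N=q(q+1), \quad r\ge1, \quad m\ge rN+2q.
\end{equation}

\begin{proposition}\label{pro:pump}
Let (B2) and (\ref{eq:par}) hold and let $a_{*}>0$. There are connected graphs
$H_{1},\dots,H_{S}$ of maximal degree at most three and an arc $e$ on a cycle of
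$H_{S}$ such that
\begin{equation}\label{eq:count}
T(H_{i})\le(3N)^{q}N^{r}, \qquad i=1,\dots,S,
\end{equation}
the vector $\hat y=\Pi_{H_{S}}\cdots\Pi_{H_{1}}y$ does not depend on $y$, and
\begin{equation}\label{eq:flow}
\|\hat y_{e}\|>\frac{a_{*}}{4}\left(\frac{q}{5}\right)^{r-1}.
\end{equation}
\end{proposition}
{\bf Proof.} {\em Step 1: the graphs.} Choose a vertex $o$ with
$\|a_{o}\|=a_{*}$. On the other vertices choose vertex-disjoint directed cycles
$C_{1},\dots,C_{r}$ of length $N$, and reserve $2q-4$ spare vertices outside
them. By deleting $q$ equally spaced edges, we divide each $C_{j}$ into $q$
directed paths of $q$ edges, called segments. By deleting just one edge from
$C_{j}$, we obtain a directed path $Q_{j}$ from a vertex $s_{j}$ to a vertex
$t_{j}$. Consider the following graphs.
\begin{itemize}
\item $G_{0}$ consists of $C_{1},\dots,C_{r}$.
\item $G_{1}'$ consists of $Q_{1},C_{2},\dots,C_{r}$ and the edge $\{o,t_{1}\}$.
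In $G_{1}''$ this edge is replaced with $\{o,s_{1}\}$.
\item $G_{j}$, $2\le j\le r$, consists of the cycles $C_{i}$ with $i\ne j-1,j$,
the path $Q_{j}$, the segments of $C_{j-1}$, and two vertex-disjoint complete
binary trees with $q$ leaves each. The first tree has root $t_{j}$, and its leaves
are the initial vertices of these segments. The second has root $s_{j}$, and its
leaves are their terminal vertices. The other $2(q-2)$ vertices of the trees are
the spare ones.
\end{itemize}
All the degrees are at most three, and each component is an isolated vertex or has
two vertices of degree two. We can therefore join the components of each graph in
a chain without exceeding degree three. For $G_{1}'$ and $G_{1}''$ we add the same
edges, attaching the component of $o$ through inner vertices of $Q_{1}$. We keep
the same names for the resulting connected graphs. The added edges are bridges,
so they change neither the circulations nor the value of $T$.

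We have $T(G_{0})=N^{r}$ and $T(G_{1}')=T(G_{1}'')=N^{r-1}$. The part of $G_{j}$
formed by $Q_{j}$, the segments, and the binary trees has at most $3N$ edges. It
becomes a tree when one edge is deleted from each segment. Each of its spanning
trees thus omits exactly $q$ edges, and $T(G_{j})\le(3N)^{q}N^{r-2}$.

{\em Step 2: the effect of two switches.} We compare two sequences of projections
that differ only in using $G_{1}'$ or $G_{1}''$. Let $z=y'-y''$ be the difference
of the current vectors. When both sequences use a graph $G$, the difference is
replaced with $P_{G}z$. For a directed cycle $C$, let $\chi(C)\in\R^{l}$ be the
unit circulation along $C$. All the differences below have the form
$(\xi_{i}a_{o})_{i\in L}$ with $\xi\in\R^{l}$, and we write only the scalar flow
$\xi$. Suppose that
\begin{equation}\label{eq:std}
z=\sum_{i=1}^{r}\mu_{i}\,\chi(C_{i}), \qquad \mu_{1},\dots,\mu_{r}\ge0.
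\end{equation}

First let the sequences use $(G_{1}',G_{0})$ and $(G_{1}'',G_{0})$, respectively.
The circulations of both $G_{1}'$ and $G_{1}''$ are generated by
$C_{2},\dots,C_{r}$. Let $C$ be the cycle that follows $Q_{1}$ and returns from
$t_{1}$ to $s_{1}$ through $o$. The vertex $o$ is a leaf of $G_{1}''$, so
$\eta_{G_{1}''}$ carries $a_{o}$ from $s_{1}$ to $o$. Adding the circulation of
value $a_{o}$ along $C$ cancels the flow on this edge. The result lies in
$Y^{*}_{G_{1}'}$ and is orthogonal to $Z_{G_{1}'}$, hence it equals
$\eta_{G_{1}'}$. After the first projection the difference is thus
$\chi(C)+\sum_{i\ge2}\mu_{i}\chi(C_{i})$. After the second it again has the form
(\ref{eq:std}), with $\mu_{2},\dots,\mu_{r}$ unchanged and with the new
coefficient
\begin{equation}\label{eq:mu1}
\mu_{1}^{+}=1-1/N.
\end{equation}

Now let both sequences use $(G_{j},G_{0})$ with $j\ge2$. For $\nu=1,\dots,q$, let
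$\xi^{\nu}$ be the unit circulation that follows $Q_{j}$, descends the first tree,
follows the $\nu$-th segment, and ascends the second tree. These vectors and
$\chi(C_{i})$, $i\ne j-1,j$, span the circulations of $G_{j}$. The mean $\bar\xi$
of $\xi^{1},\dots,\xi^{q}$ carries $1$ along $Q_{j}$, $2^{-i}$ along each tree edge
of depth $i=1,\dots,\log_{2}q$, and $1/q$ along each segment. Each tree edge has a
spare endpoint, so $z$ vanishes on it. Hence, for every $\nu$,
$$
\langle\bar\xi,\xi^{\nu}\rangle=(N-1)+2(1-1/q)+1=:N', \qquad
\langle z,\xi^{\nu}\rangle=(N-1)\mu_{j}+q\mu_{j-1}.
$$
These values do not depend on $\nu$, therefore
$$
P_{G_{j}}z=\kappa\bar\xi+\sum_{i\ne j-1,j}\mu_{i}\,\chi(C_{i}), \qquad
\kappa=\frac{(N-1)\mu_{j}+q\mu_{j-1}}{N'}.
$$
Applying $P_{G_{0}}$ restores the form (\ref{eq:std}), with
$\mu_{j-1}^{+}=q\kappa/N\ge0$, $\mu_{j}^{+}=(N-1)\kappa/N$, and the other
coefficients unchanged. Set $\omega=(N-1)^{2}/(NN')$. Since
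$$
(1-\omega)NN'=4N-2q-3\le4(N-1),
$$
we obtain
\begin{equation}\label{eq:muj}
\mu_{j}^{+}\ge\omega\mu_{j}+(1-\omega)\,\frac{q}{4}\,\mu_{j-1}.
\end{equation}
Besides, $N'\ge N$ gives $\omega^{N}\le(1-1/N)^{2N}<1/5$.

{\em Step 3: the order of switching.} Let $\cW_{1}$ be the list $(G_{1}',G_{0})$
in the first sequence and $(G_{1}'',G_{0})$ in the second. For $j\ge2$, let
$\cW_{j}$ consist of $N$ repetitions of $(\cW_{j-1},G_{j},G_{0})$. We claim that
$\cW_{j}$ preserves the form (\ref{eq:std}), does not change $\mu_{i}$ for $i>j$,
and ends with
$$
\mu_{j}\ge\bar\mu_{j}:=(1-1/N)(q/5)^{j-1}.
$$
For $j=1$ this is (\ref{eq:mu1}). Suppose it holds for $j-1$. In each repetition,
$\cW_{j-1}$ leaves $\mu_{j}$ unchanged and makes $\mu_{j-1}\ge\bar\mu_{j-1}$, after
which (\ref{eq:muj}) applies. After $N$ repetitions,
$\mu_{j}\ge(1-\omega^{N})(q/4)\bar\mu_{j-1}\ge\bar\mu_{j}$, as claimed.

Begin both sequences with the same spanning path $H_{1}$ and continue with
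$\cW_{r}$. Since $Z_{H_{1}}=\{0\}$, the first projection removes the dependence on
$y$ and gives $z=0$. At the end, $\|y_{e}'-y_{e}''\|\ge\bar\mu_{r}a_{*}$ for any
arc $e$ of $C_{r}$. One of the two sequences therefore satisfies (\ref{eq:flow}).
\QED

A large circulation does not affect the primal iterates as long as its cycle stays
active. It affects them as soon as one link of this cycle is lost.

\begin{theorem}\label{thm:lower}
Let (B2) and (\ref{eq:par}) hold and let $a_{*}>0$. Let $H_{1},\dots,H_{S}$ and
$e=(s,t)$ be as in Proposition \ref{pro:pump}. For each starting point there is
$K$ with the following property, valid for all sequences of connected graphs and
all stepsizes satisfying (\ref{eq:step}). Whenever (PDM) uses
$H_{1},\dots,H_{S}$ in succession, each for at least $K$ iterations, and the next
iteration $k$ uses the connected graph $H_{S}\setminus\{e\}$, we have
\begin{equation}\label{eq:lower}
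\|x^{k}_{s}-x^{k}_{t}\|>\frac{\tau a_{*}}{2(1+\tau\Lambda)}
\left(\frac{q}{5}\right)^{r-1}.
\end{equation}
\end{theorem}
{\bf Proof.} Suppose first that $w^{k-1}=(x^{*},\hat y)$ with
$x^{*}=(v^{*},\dots,v^{*})\in D^{*}$. Since $Ax^{*}=0$, the vector $p^{k}$ is
obtained from $\hat y\in Y^{*}_{H_{S}}$ by erasing $\hat y_{e}$. Hence
$A^{\top}p^{k}=-a-A_{e}^{\top}\hat y_{e}$. With
$\Phi_{j}(v)=\nabla f_{j}(v)+v/\lambda_{k}$, the primal step gives
$$
\Phi_{s}(x^{k}_{s})-\Phi_{s}(v^{*})=\hat y_{e}, \qquad
\Phi_{t}(x^{k}_{t})-\Phi_{t}(v^{*})=-\hat y_{e}.
$$
Each $\Phi_{j}$ is the gradient of a convex function and is Lipschitz continuous
with constant $\Lambda+1/\tau$. By co-coercivity, both
$\langle x^{k}_{s}-v^{*},\hat y_{e}\rangle$ and
$\langle v^{*}-x^{k}_{t},\hat y_{e}\rangle$ are at least
$\|\hat y_{e}\|^{2}/(\Lambda+1/\tau)$. Adding them, we obtain
$$
\|x^{k}_{s}-x^{k}_{t}\|\ge2\tau\|\hat y_{e}\|/(1+\tau\Lambda).
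$$
By (\ref{eq:flow}), inequality (\ref{eq:lower}) holds with a positive margin that
does not depend on $x^{*}$ or $\lambda_{k}$.

In the general case, Theorem \ref{thm:bound} confines the iterates to a bounded
set $\Omega$ that does not depend on the graphs or the stepsizes. Take $K$ from
Lemma \ref{lm:long}. The projections $\Pi_{I}$ are nonexpansive, hence
$\|y^{k-1}-\hat y\|\le S\varepsilon$ and ${\rm dist}(x^{k-1},D^{*})\le\varepsilon$.
By (\ref{eq:step}) and the nonexpansiveness of the proximal mapping, the map
$w^{k-1}\mapsto x^{k}$ is Lipschitz continuous with constant $2$. So
(\ref{eq:lower}) holds if $\varepsilon$ is small enough. \QED

If the degrees are at most three, then $\|A_{I}\|^{2}\le6$ and
$\lambda_{k}=\tau=1/4$ satisfies (\ref{eq:step}). We compare the two bounds with
this stepsize on the problem of computing an average. Let $n=1$,
$f_{j}(v)=(v-c_{j})^{2}/2$, and $c=(1,-1,0,\dots,0)$. Start from $w^{0}=0$, so that
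$x^{0}$ is already the solution. Denote by $U(m,T)$ the supremum of $\|x^{k}\|$
over all $k$ and all sequences of connected graphs with maximal degree at most
three and at most $T$ spanning trees.

\begin{corollary}\label{cor:sharp} \hfill
\begin{description}
\item{(i)} $U(m,T)\le Cm^{2}\sqrt{T}$ with an absolute constant $C$.
\item{(ii)} For each $\varepsilon\in(0,1/2)$ there is $C_{\varepsilon}$ such that
$U(m,T)\ge T^{1/2-\varepsilon}/C_{\varepsilon}$ whenever $T\ge C_{\varepsilon}$ and
$m\ge C_{\varepsilon}\ln T$.
\item{(iii)} There are absolute constants $C',C>0$ such that
$$
C'(8/5)^{m/72}\le U(m,\infty)\le Cm^{2}\,3^{m/2} \qquad \mbox{for } m\ge88.
$$
\end{description}
The lower bounds remain true if any prescribed number of iterations is required
between two switches.
\end{corollary}
{\bf Proof.} Assumption (B1) holds with $\bar v=0$, $R=\alpha=1$, and $\gamma=2$.
Theorem \ref{thm:upper} gives (i), and also the upper bound in (iii) because
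$T(I)\le3^{m}$. Assumption (B2) holds with $\Lambda=a_{*}=1$. For (ii), fix $q$
such that $q/5\ge N^{1/2-\varepsilon}$ and take the largest $r$ with
$(3N)^{q}N^{r}\le T$. If $C_{\varepsilon}$ is large enough, (\ref{eq:par}) holds.
Since $N^{r-1}>T/(N^{2}(3N)^{q})$, the result follows from (\ref{eq:count}) and
(\ref{eq:lower}). For the lower bound in (iii), take $q=8$ and
$r=\lfloor(m-16)/72\rfloor$. \QED

If the list in Theorem \ref{thm:lower} is repeated periodically, then
(\ref{eq:lower}) holds for infinitely many $k$. The same is true almost surely if
the graphs are drawn independently and uniformly from the connected graphs of
maximal degree at most three, since every finite pattern then recurs. Such errors
take a long time to build up: under (B1), Lemma \ref{lm:radius} shows that $\cE$
grows by at most $2m\gamma$ per iteration. We have not determined the best base of
the exponent in Corollary \ref{cor:sharp} (iii). For unrestricted degrees Theorem
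\ref{thm:upper} gives $m^{m/2+O(1)}$ when $1/\tau$ is polynomial in $m$, and we do
not know whether growth faster than exponential is possible.

The closest earlier observation known to us is in \cite{LLAS17}. There the dual
limit sets of an Arrow--Hurwicz--Uzawa flow for least squares problems were found
to depend on the graph, which was used to explain oscillations under slow
switching. Lemma \ref{lm:long} is a statement of the same kind. The sufficiency
part of Theorem \ref{thm:conv} is close to the results of \cite{Kon22} and to the
convergence theorem for paracontractions in \cite{EKN92}; the new part is the
necessity. Methods that keep dual variables at the nodes can converge exactly on
changing networks; see e.g.\ \cite{MJ18,KBGF24}. They do not erase multipliers, and
our lower bound does not concern them.

Boundedness without a common fixed point is known for products of projections onto
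finitely many hyperplanes \cite{ADW84}, affine subspaces \cite{Mes96}, and
polyhedra \cite{BT25}; see \cite{GT19,BT26,RC26} for further developments and
\cite{Har26} for quantitative bounds for related perceptron-type iterations. These
theorems do not cover (PDM), whose steps are neither projections nor, in general,
piecewise affine maps. Our argument does apply to the projections
$y^{k}=\Pi_{I_{k}}y^{k-1}$. They satisfy the conclusion of Lemma \ref{lm:step} (iii)
and $d_{I_{k}}(y^{k})=\|\eta_{I_{k}}\|$, so the proof of Theorem \ref{thm:bound}
gives
$$
\|y^{k}\|^{2}\le\|y^{0}\|^{2}+\max_{I\in\cI}T(I)\,\max_{I\in\cI}\|\eta_{I}\|^{2}.
$$
Since $\|\eta_{I}\|\le m\|a\|$, Proposition \ref{pro:pump} shows that the power of
$T$ cannot be lowered here either. To our knowledge, this sharp form of Meshulam's
theorem for network flows is also new. Finally, the idea of charging elements in
series and discharging them in parallel is taken from inductive current multipliers
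(XRAM generators), and exponential gains are known for ideal switched-capacitor
converters \cite{MM95}. Unlike those models, the network here has no ideal switches.
Each link is itself a unit storage element, and its content is lost when it is
switched off.

\end{document}
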